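\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}

\title{Minimax Recovery of Low-Rank Network Structure from Aggregated Relational Data using Optimal Traits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Aggregated relational data (ARD) replace a network census with $K$ counting questions per agent. Alidaee, Auerbach and Leung (2020) state that ARD recover link probabilities with mean squared error of order (effective rank)$/K$. We determine the smallest worst-case error over all estimators and all choices of $K$ binary traits. We assume that links are undirected and independent, that all $n$ agents answer the same questions exactly, and that traits are chosen in advance without information about the network. For fixed rank $r\ge2$, the smallest error is $(1+o(1))(r-1)/(K\log_2K)$ as $K\to\infty$ with $K\log K=o(n)$. For effective rank at most $R\ge2$, it is of order $\min\{1,\sqrt{R/L}\}$, where $L=\min\{n,K\log_2(2K)\}$. In this regime the $1/K$ rate can thus be improved by exactly a logarithm under low rank, and cannot be attained under low effective rank.
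\end{abstract}

\section{Introduction}

A network survey has room for only a few questions. Breza et al.\ (2020) suggest spending them on aggregated relational data (ARD), in which each agent reports the number of her friends who have each of $K$ traits. Alidaee, Auerbach and Leung (2020), henceforth AAL, estimate the matrix of link probabilities from ARD by nuclear-norm penalized regression. They state a bound on the mean squared error proportional to the effective rank of this matrix divided by $K$. From a count of parameters and observations, they expect other procedures to converge at a similar rate.

This paper asks how far that bound can be improved when the researcher chooses both the estimator and the traits. We study undirected networks with independent links, and surveys that are fixed in advance and answered exactly by all $n$ agents. If the link probabilities have fixed rank $r\ge2$, and $K\to\infty$ with $K\log K=o(n)$, the best worst-case error is
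\begin{equation}\label{main}
(1+o(1))\,\frac{r-1}{K\log_2K}.
\end{equation}
The logarithm appears because a count is an integer with several digits. Coin-weighing designs use these digits to read about $\frac12K\log_2K$ links from $K$ counts (Lindstr\"om 1965; Cantor and Mills 1966). Most of our work goes into showing that no other design does better, however large the population. The classical converse for coin weighing (Erd\H{o}s and R\'enyi 1963) does not give this. It allows $\frac12K\log_2n$ bits per respondent, and it concerns exact recovery of links.

Several recent papers study the accuracy of ARD. Breza et al.\ (2023) give conditions for consistency in parametric models. Davison and Ward (2026a,b) give conditions and thresholds for exact community recovery under a given design. They also describe spectral bounds, due to Hayes and coauthors, for traits that are aligned with the latent structure. The closest work is Tseng (2026), who characterizes the minimax error for link probabilities in a two-community model when the traits partition the population into equal groups. We optimize over all traits, including overlapping ones, and allow all low-rank matrices. Gribelyuk et al.\ (2025) prove lower bounds for general integer sketches, with discrete Gaussian inputs where ours are binary.

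We make two contributions. The first is \eqref{main}, together with rates that are sharp up to universal constants in finite samples. We know of no earlier determination of either the constant or the rate. The second concerns effective rank, the assumption that AAL emphasize. There the optimal error is the square root of what a parameter count suggests. It follows that their Proposition 1 does not hold as stated for undirected networks. The main text is informal, and Appendix \ref{proofs} contains the formal statements and proofs.

\section{ARD as a Design Problem}

There are $n$ agents, all of whom are surveyed. Let $M$ be a symmetric $n\times n$ matrix with entries $m_{ij}\in[0,1]$. The adjacency matrix $G$ is symmetric with zero diagonal, and the links $g_{ij}$, $i<j$, are independent with means $m_{ij}$. The diagonal of $M$ matters only for defining its rank and norms. The researcher observes a trait matrix $W\in\{0,1\}^{K\times n}$ and the ARD
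\[Y=WG.\]

\subsection{Minimax Formulation}

A \emph{design} is a distribution for $W$. It may not depend on $M$, and $W$ is drawn independently of $G$. This covers fixed traits and the independent random traits of AAL. The estimator may be randomized and may use the random numbers that generated $W$. For a class $\mathcal M$ of matrices, define
\[
\mathcal R(\mathcal M)=\inf_{\text{design},\,\hat M}\ \sup_{M\in\mathcal M}\ \frac1{n(n-1)}\sum_{i\ne j}E(\hat m_{ij}-m_{ij})^2 .
\]
We consider two classes. The class $\mathcal M_r$ contains the matrices of rank at most $r$. The class $\mathcal E_R$ contains those whose effective rank $ER(M)=\|M\|_{nuc}^2/\|M\|_F^2$ is at most $R$. Throughout,
\[d=\tfrac12K\log_2K,\qquad L=\min\{n,K\log_2(2K)\}.\]

\subsection{Motivation for the Logarithm}

Three questions can reveal four links. Suppose an agent reports $g_1+g_2$, $g_1+g_3$ and $g_2+g_3+g_4$. The parity of the sum of her answers is $g_4$, and three linear equations then give the other links.

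The gain grows with $K$. Let $\Lambda(K)$ be the total number of ones in the binary expansions of $1,\dots,K$, so that $\Lambda(K)=(1+o(1))d$. Lindstr\"om (1965) constructs a binary $K\times\Lambda(K)$ matrix that is injective on $\{0,1\}^{\Lambda(K)}$. It can be built and decoded in polynomial time. Table \ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{Links Revealed per Respondent}\label{tab}
\begin{tabular}{lrrrrrr}
\toprule
$K$ & 3 & 8 & 15 & 31 & 63 & 127\\
\midrule
$\Lambda(K)$ & 4 & 13 & 32 & 80 & 192 & 448\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Choosing the Traits}

We assign the columns of Lindstr\"om's matrix to randomly chosen agents, whom we call \emph{anchors}. The survey then reveals every link that involves an anchor. Principal components of these links give each agent a short vector of features. A regression on the links among a held-out set of anchors turns features into link probabilities.

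To attain the constant in \eqref{main}, we reserve three questions for estimating degrees. Because $M$ is nonnegative, its row sums form a nonzero vector in its column space whenever $M\ne0$. One of the $r$ dimensions is therefore almost free, which explains the factor $r-1$. Appendix \ref{algo} describes the procedure in full.

\section{Why No Survey Does Better}

Suppose first that all links are fair coins. For each link, compute the share of its variance that the ARD explain. We show that, under any design, these shares add up to at most about $d$ over the links of an average agent, once a vanishing fraction of agents is set aside.

The bound does not grow with $n$. Large counts carry many bits, but most of these bits describe the noise contributed by many links together. The bound is also not doubled by the fact that both endpoints report each link. Since everyone answers the same questions, only a few agents are revealed by the answers of others.

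Now give the agents small random latent positions. The design cannot be aligned with these positions, and we show that the Fisher information about an agent is then bounded by the explained variance of her links. The least favorable models that we use are familiar ones.

\begin{example}[Random Dot Product Graph]
The lower bound in \eqref{main} uses $m_{ij}=(1+\delta\omega_i'\omega_j)/2$, with iid positions $\omega_i\in\mathbb R^{r-1}$ and small $\delta>0$. Knowing that $M$ is positive semidefinite therefore does not change the constant.
\end{example}

\begin{example}[Many Weak Factors]\label{weak}
Add to a constant matrix about $p$ factors that together move link probabilities by about $\delta$. The survey cannot estimate them if $\delta^2$ is a small multiple of $p/L$. The effective rank is $O(1+p\delta^2)$, which stays bounded for $p$ as large as $\sqrt L$. The resulting error is of order $1/\sqrt L$.
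\end{example}

\subsection{Mean Squared Error}

Proposition \ref{sharp} is the formal version of \eqref{main}. Proposition \ref{rates} shows that for all $n\ge4$, $K\ge1$ and $r,R\ge2$,
\begin{equation}\label{both}
\mathcal R(\mathcal M_r)\asymp\min\Big\{1,\frac rL\Big\},\qquad
\mathcal R(\mathcal E_R)\asymp\min\Big\{1,\sqrt{\frac RL}\Big\},
\end{equation}
where $\asymp$ hides only universal constants. Uniformly consistent estimation is thus possible exactly when the rank, or the effective rank, is $o(L)$. Order $n/\log n$ questions already achieve the rate of a full census.

\subsection{Comparison with Penalized Regression}

For bounded effective rank and $K\log K\le n$, the error in \eqref{both} is of order $(K\log K)^{-1/2}$. This is larger than the $1/K$ stated by AAL. Corollary \ref{cor} verifies the conflict under the trait distribution used in their simulations. The gap in their argument is the use of their Lemma 1. That lemma treats one matrix at a time, while restricted strong convexity must hold simultaneously over a set of matrices. When $K<n$, this set contains rank-one matrices that $W$ maps to zero.

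\section{Conclusion}

For fixed rank and $K\log K=o(n)$, the best $K$ counting questions are asymptotically as accurate as asking everyone about $\frac12K\log_2K$ randomly chosen people and about their degree. This is a worst-case comparison, and it measures cost by the number of questions. Our design needs exact answers about lists of named agents. Traits known to be correlated with latent positions can be far more informative. Adaptive surveys, reporting error, and relative error in sparse networks are outside our results.

\begingroup\footnotesize
\section*{References}
\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Alidaee, H., E. Auerbach and M. P. Leung (2020). Recovering network structure from aggregated relational data using penalized regression. arXiv:2001.06052.

Ashikhmin, A., G. Kramer and S. ten Brink (2004). Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inform. Theory} 50.

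Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford.

Breza, E., A. Chandrasekhar, T. McCormick and M. Pan (2020). Using aggregated relational data to feasibly identify network structure without network data. \emph{Amer. Econ. Rev.} 110.

Breza, E., A. Chandrasekhar, S. Lubold, T. McCormick and M. Pan (2023). Consistently estimating network statistics using aggregated relational data. \emph{PNAS} 120.

Cantor, D. and W. Mills (1966). Determination of a subset from certain combinatorial properties. \emph{Canad. J. Math.} 18.

Cesa-Bianchi, N. and G. Lugosi (2006). \emph{Prediction, Learning, and Games}. Cambridge.

Davison, A. and O. Ward (2026a). Community detection from aggregated relational data: identifiability and spectral recovery. arXiv:2610.03937.

Davison, A. and O. Ward (2026b). Information-theoretic limits of exact community recovery from aggregated relational data. arXiv:2612.10942.

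Erd\H{o}s, P. and A. R\'enyi (1963). On two problems of information theory. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} 8.

Falik, D. and A. Samorodnitsky (2007). Edge-isoperimetric inequalities and influences. \emph{Combin. Probab. Comput.} 16.

Ferber, A., V. Jain and Y. Zhao (2018). On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222.

Forster, J. and M. Warmuth (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64.

Frieze, A., R. Kannan and S. Vempala (2004). Fast Monte-Carlo algorithms for finding low-rank approximations. \emph{J. ACM} 51.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Gribelyuk, E., H. Lin, D. Woodruff, H. Yu and S. Zhou (2025). Lifting linear sketches. arXiv:2503.19629.

Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Period. Math. Hungar.} 8.

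Lindstr\"om, B. (1965). On a combinatorial problem in number theory. \emph{Canad. Math. Bull.} 8.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecomm.} 19.

Tseng, Y.-h. (2026). Identifiable link probabilities from aggregated relational data: when does one network suffice? arXiv:2609.07077.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge.

Wu, Y. (2026). Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey. arXiv:2608.22837.
\par\endgroup

\appendix
\section{Estimation Algorithm}\label{algo}

Write $X=2G-\one\one'$ and $\Delta=2M-\one\one'$. For $i\ne j$, $X_{ij}$ is a sign with mean $\Delta_{ij}$. We estimate $\Delta$ and report $\hat M=(\one\one'+\hat\Delta)/2$, which divides squared errors by four. Sets in subscripts select submatrices, and $\|\cdot\|$ is the Euclidean or spectral norm.

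The procedure has two versions. The \emph{basic} version has an integer tuning parameter $k$ and sets
\[b=b'=\lfloor\min\{\Lambda(K),n\}/4\rfloor,\qquad q=0.\]
The \emph{refined} version has a tuning parameter $\epsilon\in(0,1)$ and sets
\[b'=\lceil d^{2/3}\rceil,\qquad b=\Lambda(K-3)-b'-2,\qquad q=\lceil\sqrt{nd}\rceil.\]

\paragraph{Survey.} Order the agents uniformly at random. The first $b+b'+2$ are anchors and receive distinct columns of Lindstr\"om's matrix. Other agents have none of these traits. In the refined version, the next $3q$ agents form three groups of size $q$, which define the last three traits. The following steps are run for each pair $\{i,j\}$.

\paragraph{Step 1: Splitting.} Delete $i$ and $j$ from the list of anchors. Let $B$ be the first $b$ remaining anchors and $B'$ the next $b'$. Let $S$ be the first group that contains neither $i$ nor $j$, with $S=\emptyset$ in the basic version. Let $A$ be the complement of $B\cup S$, and put $a=|A|$ and $U=B'\cup\{i,j\}$. The survey reveals $X_{AB}$ and the links on all $N=\binom{b'+2}2$ pairs in $U$, except possibly $\{i,j\}$. In the refined version it also reveals $\hat\mu=G_{\cdot S}\one/q$.

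\paragraph{Step 2: Features.} We form a family $\mathcal P$ of orthogonal projections on $\mathbb R^A$. In the basic version, its only member projects on the leading $2k$ left singular vectors of $X_{AB}$.

In the refined version, let $\check\Delta$ be the best rank-$(r+1)$ approximation of $X_{AB}$. Form the diagonal matrix with entries $(1-\|\check\Delta_{\cdot l}\|^2/a)_+$, $l\in B$. A \emph{candidate} $\tilde\Sigma$ is obtained by replacing at most $64(r+1)/\epsilon^2$ of these entries with multiples of $\epsilon$ in $[0,1]$. For each candidate, let $V$ project on the eigenvectors for the $r+2$ largest eigenvalues of $X_{AB}'X_{AB}/a-\tilde\Sigma$. Add to $\mathcal P$ the projection on the span of $\one$, $\hat\mu_A$ and the columns of $X_{AB}V$.

\paragraph{Step 3: Regression.} Let $\mathcal L_P$ be the space of symmetric matrices $F$ with $PFP=F$. In the basic version, restrict the members of $\mathcal L_P$ to the pairs in $U$, and let $Q$ be the projection of $\mathbb R^N$ on the resulting subspace. For $e=\{i,j\}$, report the predictor of Forster and Warmuth (2002),
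\[\hat\Delta_e=(1-Q_{ee})\sum_{f\ne e}Q_{ef}X_f.\]

In the refined version, take in each $\mathcal L_P$ an $(a/b)$-net of the Frobenius ball of radius $a$, with at most $(3b)^{(r+4)^2}$ points. Clip all entries to $[-1,1]$ and call the union $\mathcal F$. Order the pairs in $U$ uniformly at random. Report the average of $F_e$ over $F\in\mathcal F$, with weights proportional to $\exp\{-\frac18\sum_{f\text{ before }e}(X_f-F_f)^2\}$.

\section{Proof of Claims and Other Details}\label{proofs}

\begin{proposition}\label{sharp}
Fix an integer $r\ge2$. If $K\to\infty$ and $K\log K/n\to0$, then
\[\mathcal R(\mathcal M_r)=(1+o(1))\frac{r-1}{K\log_2K}.\]
\end{proposition}

\begin{proposition}\label{rates}
The relations \eqref{both} hold with universal constants for all integers $n\ge4$, $K\ge1$, $r\ge2$ and all real $R\ge2$. The upper bounds are attained in polynomial time.
\end{proposition}

The lower bounds use five lemmas and the upper bounds use a sixth. In arguments for Proposition \ref{sharp}, the constant $C$ depends only on $r$. The terms $O(\cdot)$ and $o(\cdot)$ may also depend on fixed tolerances $\tau$ and $\epsilon$, and are uniform in $W$ and $M$.

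\subsection{Lower Bounds}

We begin with general counts of fair coins. Let $(a_e)$ be a finite family of vectors in $\mathbb Z^D$ with $\|a_e\|^2\le s$, where $s\ge1$. Let $g_e$ be independent fair bits and $x_e=2g_e-1$. For an index set $T$ and $e\in T$, define
\[
Z_T=\sum_{f\in T}a_fg_f,\qquad \xi_{e,T}=E[x_e\mid Z_T],\qquad v_e(T)=E\xi_{e,T}^2 .
\]
Let $H(T)$ be the entropy of $Z_T$ in bits. A \emph{$t$-random} set contains each index independently with probability $t$. For such a set, put $h(t)=EH(T)$ and $v_e(t)=Ev_e(T\cup e)$.

The series for the binary entropy function gives
\begin{equation}\label{phi}
H(T)-H(T\setminus e)=I(x_e;Z_T)=E\varphi(\xi_{e,T}^2),\qquad
\varphi(z)=\sum_{k\ge1}\frac{z^k}{2k(2k-1)\ln2}.
\end{equation}
Here $\varphi$ is convex, $\varphi(1)=1$, and $z/2\le\varphi(z)\le z$ on $[0,1]$. Enlarging $T$ adds independent noise, so both \eqref{phi} and $v_e(T)$ are nonincreasing in $T$. If indices are included independently with different probabilities, the derivative of $EH(T)$ in the probability of $e$ is $E[H(T\cup e)-H(T\setminus e)]$. Consequently:
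\begin{itemize}
\item[(D)] This derivative is nonnegative and nonincreasing in all the probabilities. It lies between $v_e(t)/2$ and $v_e(t)$ when they all equal $t$.
\end{itemize}
Differentiating entropy in this way is familiar from coding theory (Ashikhmin et al.\ 2004).

The first lemma says that thinning the coins loses an amount of entropy that does not depend on their number. Its use of Fourier inversion and H\"older's inequality follows the approach to anti-concentration of Hal\'asz (1977); see also Ferber et al.\ (2018).

\begin{lemma}\label{ent}
For $0<t\le1$, $\ h(1)-h(t)\le\frac D2\log_2(12s/t)$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ count the index sets, including the empty set, whose vectors are linearly independent. Let $\mathsf A$ have columns $a_e$. The entropy $h(1)$ equals the differential entropy of $\mathsf Ag$ plus an independent uniform vector on $[0,1]^D$. This sum has covariance at most $(I+\mathsf A\mathsf A')/4$. Expanding in principal minors and using Hadamard's inequality,
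\[\det(I+\mathsf A\mathsf A')=\sum_S\det(\mathsf A_{\cdot S}'\mathsf A_{\cdot S})\le s^D\mathcal N.\]
The Gaussian maximum entropy bound gives $h(1)\le\frac12\log_2\mathcal N+\frac D2\log_2(\pi\ee s/2)$.

Let $q_e$ be the probability that a uniformly chosen independent set contains $e$. Then $\sum_eq_e\le D$, and subadditivity of entropy gives $\log_2\mathcal N\le\sum_eq_e\log_2(\ee/q_e)$. Put $\phi(z)=1-t+t|\cos\pi z|$. For $|z|\le1/2$ we have $\phi(z)\le\exp(-4tz^2)$, so $\int_0^1\phi^{1/q}\le\sqrt{q/t}$ for $q>0$.

If $S$ is independent and $\theta$ is uniform on $[0,1]^D$, the variables $a_e'\theta$ mod $1$, $e\in S$, are independent and uniform. For $t$-random $T$, Fourier inversion and H\"older's inequality over the $\mathcal N$ independent sets therefore give
\begin{align*}
E\max_zP(Z_T=z\mid T)&\le\int\prod_e\phi(a_e'\theta)\,d\theta\\
&\le\prod_S\Big(\int\prod_{e\in S}\phi(a_e'\theta)^{1/q_e}d\theta\Big)^{1/\mathcal N}
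\le\prod_e(q_e/t)^{q_e/2}.
\end{align*}
Entropy is at least minus the logarithm of the largest atom. By Jensen's inequality,
\[h(t)\ge\tfrac12\sum_eq_e\log_2(t/q_e)\ge\tfrac12\log_2\mathcal N-\tfrac D2\log_2(\ee/t).\]
Subtract this from the bound on $h(1)$ and use $\pi\ee^2/2<12$.
\end{proof}

The second lemma converts entropy into explained variance. The comparison in (D) would lose a constant factor, which part (i) avoids by using linearity. For sums modulo two, the corresponding fact is Ancheta's bound on linear compression (see Wu 2026). Part (ii) says that weakly revealed coins contribute little in total.

\begin{lemma}\label{var}
Let $t,\gamma\in(0,1)$ and $\Psi=\frac D2\log_2\frac{12s}{\gamma t}$. Then
\[
\text{(i)}\ \ t\sum_ev_e(t)\le\Big(1+\frac2{\ln(1/\gamma)}\Big)\Psi,\qquad
\text{(ii)}\ \ t\sum_{e:\,v_e(t)\le\gamma}v_e(t)\le\frac{4\Psi}{\ln(1/\gamma)}.
\]
\end{lemma}

\begin{proof}
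For distinct $e,f\in T$, linearity gives $E[x_e\mid Z_T,x_f]=\xi_{e,T\setminus f}$. This variable does not depend on $x_f$, and
\begin{equation}\label{pyth}
E(\xi_{e,T}-\xi_{e,T\setminus f})^2=v_e(T\setminus f)-v_e(T).
\end{equation}
We also use that, for any set function $F$ and $t$-random $T$,
\begin{equation}\label{russo}
t\frac{d}{dt}EF(T)=E\sum_{f\in T}[F(T)-F(T\setminus f)].
\end{equation}

(i) Fix $T$ and $e\in T$. Write $v=v_e(T)$ and $y=1-x_e\xi_{e,T}\ge0$, so that $Ey=Ey^2=1-v$. Flipping all signs leaves $y$ and the square in \eqref{pyth} unchanged, so conditioning on $x_e$ does not affect their laws. The log-Sobolev inequality on the cube (Boucheron et al.\ 2013, Theorem 5.1), applied given $x_e$, states that
\[E\big[y^2\ln(y^2/Ey^2)\big]\le2\sum_{f\in T\setminus e}E\operatorname{Var}_f(y),\]
where $\operatorname{Var}_f$ is the variance over $x_f$ alone. Each $E\operatorname{Var}_f(y)$ is at most \eqref{pyth}. As in Falik and Samorodnitsky (2007), Jensen's inequality bounds the left side below by $Ey^2\ln(Ey^2/(Ey)^2)$. Hence, with $0\ln0=0$,
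\begin{equation}\label{lsi}
\sum_{f\in T\setminus e}[v_e(T\setminus f)-v_e(T)]\ge-\tfrac12(1-v)\ln(1-v)\ge v-\varphi(v).
\end{equation}
To check the last step, expand
\[v+\tfrac12(1-v)\ln(1-v)=\frac v2+\sum_{k\ge2}\frac{v^k}{2k(k-1)}.\]
These coefficients sum to one, as do those of $\varphi$, and for $k\ge2$ they exceed those of $\varphi$. Since $v^k\le v$, the series is at most $\varphi(v)$.

By convexity, $\varphi(v)\le H(T)-H(T\setminus e)$. With $F(T)=\sum_{e\in T}v_e(T)$, summing \eqref{lsi} over $e$ yields
\[\sum_{f\in T}[F(T)-F(T\setminus f)]\le\sum_{f\in T}[H(T)-H(T\setminus f)].\]
By \eqref{russo}, the derivative of $t\sum_ev_e(t)$ is at most $h'(t)$. For $u\in[\gamma t,t]$, Lemma \ref{ent} and (D) now give
\[t\sum_ev_e(t)\le u\sum_ev_e(u)+\Psi\le2uh'(u)+\Psi.\]
Average against $du/(u\ln(1/\gamma))$ and apply Lemma \ref{ent} again.

(ii) Let $T$ be $u$-random and $\xi=\xi_{e,T\cup e}$. Since $E[\xi\mid x_e]=v_e(u)x_e$, we have $E\operatorname{Var}(\xi\mid x_e)=v_e(u)(1-v_e(u))$. Apply the Efron--Stein inequality, given $x_e$, to the independent variables $(\one\{f\in T\},x_f)$, $f\ne e$. With \eqref{pyth} and \eqref{russo}, it gives
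\[v_e(u)(1-v_e(u))\le-uv_e'(u).\]
Suppose $0<v_e(t)\le\gamma$. The display says that $(1/v_e(u)-1)/u$ is nondecreasing on $(0,t]$. For $u\in[\gamma t,t]$, therefore,
\[\frac1{v_e(u)}\le1+\frac u{tv_e(t)}\le\frac{2u}{tv_e(t)}.\]
Thus $\int_{\gamma t}^tv_e(u)\,du\ge\frac12tv_e(t)\ln(1/\gamma)$. By (D) and Lemma \ref{ent}, these integrals sum to at most $2\Psi$.
\end{proof}

Now fix $W$, with columns $w_1,\dots,w_n$, and let the indices be pairs of agents. The link $\{i,j\}$ adds $w_j$ to column $i$ of $Y$ and $w_i$ to column $j$. So $Y$ has the form above, with $D=nK$ and $s=2K$. Put $\bar v_i(t)=\sum_{j\ne i}v_{ij}(t)$. Summing $\bar v_i$ over agents counts each link twice. The third lemma removes this factor of two by discarding a few agents.

\begin{lemma}\label{net}
(i) For a universal constant $C_0$, $\sum_i\bar v_i(1/2)\le C_0nL$.

(ii) Fix $\tau\in(0,1/4]$. In the regime of Proposition \ref{sharp}, for every $W$ there is a set $A$ of $n-o(n)$ agents with $\sum_{i\in A}\bar v_i(1-\tau)\le(1+34\tau+o(1))nd$.
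\end{lemma}

\begin{proof}
Part (i) follows from Lemma \ref{var}(i) with $\gamma=1/2$ and from $v_{ij}\le1$.

For (ii), take $\gamma=\max\{\sqrt{d/n},1/\ln K\}$. Then $\gamma\to0$ and $\ln(1/\gamma)=o(\ln K)$, so Lemma \ref{var}(i) gives $\sum_ev_e(1-\tau)\le(1+2\tau+o(1))nd$. Only pairs inside $A$ are counted twice. It suffices to find $A$ with
\begin{equation}\label{inside}
\sum_{e\subset A}v_e(1-\tau)\le(32\tau+o(1))nd.
\end{equation}
Use tildes for the system with vectors $w_1,\dots,w_n$, which describes one respondent and has $D=s=K$. Let $A=\{j:\tilde v_j(\tau)\le\gamma\}$. Lemma \ref{var} gives
\[
|A^c|=O(\sqrt{nd}),\qquad\sum_{j\in A}\tilde v_j(\tau)=o(d),\qquad\sum_j\tilde v_j(1-\tau)\le2d
\]
for large $K$. Let $T$ contain pairs inside $A$ with probability $1/2$ and other pairs with probability $1-\tau$, independently. Raising $1/2$ to $1-\tau$ and using (D), then subadditivity over respondents,
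\begin{equation}\label{gap}
\tfrac18\sum_{e\subset A}v_e(1-\tau)\le h(1-\tau)-EH(T)\le n\tilde h(1)-EH(T).
\end{equation}

Give the agents in $A$ independent uniform labels $\lambda_i\in(0,1)$, and the others the label $0$. Apply the chain rule to the answers of the agents in $A$, in decreasing order of label. In the term for $i$, condition further on all links that involve an agent with a higher label. This gives
\[H(T)\ge\sum_{i\in A}\tilde H(T_i),\qquad T_i=\{j:\lambda_j<\lambda_i,\ \{i,j\}\in T\}.\]
Condition on $\lambda_i=\lambda$, and add $i$ to $T_i$ with probability $\lambda/2$, which changes the entropy by at most one. The resulting set contains members of $A$ with probability $\lambda/2$ and other agents with probability $1-\tau$, independently. We bound the amount by which its expected entropy falls short of $\tilde h(1)$.

If $\lambda\ge2\tau$, raise the probabilities to one, first on $A$ and then on $A^c$. By (D), the shortfall is at most
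\[\sum_{j\in A}\tilde v_j(\tau)+\tau\sum_j\tilde v_j(1-\tau)\le2\tau d+o(d).\]
If $\lambda<2\tau$, Lemma \ref{ent} bounds it by $\frac K2\log_2(24K/\lambda)$, whose integral over $(0,2\tau)$ is $2\tau d+o(d)$. Finally,
\[\frac{|A^c|\,\tilde h(1)}{nd}\le\frac{|A^c|K\log_2(n+1)}{nd}=O\Big(\sqrt{\frac dn}\,\frac{\ln n}{\ln K}\Big)=o(1),\]
because $\ln n=\ln(n/d)+O(\ln K)$. The right side of \eqref{gap} is therefore at most $(4\tau+o(1))nd$, which proves \eqref{inside}.
\end{proof}

The fourth lemma relates fair coins to a network with latent structure. Fix an agent $i$ and $t\in(0,1)$. Consider a prior under which $\Delta$ is a function of independent variables $\theta$, $(\omega_j)_{j\ne i}$ and $\zeta$, such that:
\begin{itemize}
\item all entries of $\Delta$ are at most $1-t$ in absolute value;
\item entries outside row and column $i$ do not involve $\theta$;
\item for $j\ne i$, $\rho_j:=\Delta_{ij}$ is a function of $(\theta,\omega_j)$ with $E[\rho_j\mid\theta]=0$.
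\end{itemize}
Write $x_j=X_{ij}$. Let $T$ be a $t$-random set of the pairs that do not contain $i$, and put independent fair links on $T$. Let $\Phi$ consist of $T$ and the ARD generated by these links together with the links of $i$. The law of $\Phi$ given $x$ does not involve the parameters.

\begin{lemma}\label{red}
(i) Given $(\omega,\zeta)$, one can simulate $Y$ from $\Phi$ without knowing $\theta$.

(ii) Given $\theta$, the $x_j$ are independent fair signs. Given $(\theta,x,\Phi)$, the $\omega_j$ are independent, with densities $1+x_j\rho_j$ relative to their priors.

(iii) The variable $\xi_j=E[x_j\mid\theta,\Phi,(\omega_l)_{l\ne i,j}]$ satisfies $E[\xi_j^2\mid\theta]\le v_{ij}(t)$.
\end{lemma}

\begin{proof}
For each pair $e\notin T$ that does not contain $i$, draw a sign with mean $\Delta_e/(1-t)$ and add the corresponding link to the counts. Averaging over $T$, all signs are independent with the correct means. This proves (i). Part (ii) is Bayes' rule.

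For (iii), mark each $l\ne i,j$ with probability $1-t$. Draw $\omega_l$ with density $1+x_l\rho_l/(1-t)$ if $l$ is marked, and from its prior otherwise. This reproduces the law in (ii). Revealing the marks and the marked $x_l$ can only increase the mean square of the conditional expectation, and it makes the $\omega_l$ uninformative. Subtracting the marked links leaves the counts from $\{i,j\}$ and a $t$-random set of other pairs. This is the observation that defines $v_{ij}(t)$.
\end{proof}

Neither prior below depends on $W$. A bound on the Bayes risk for every fixed $W$ therefore applies to every design.

\begin{proof}[Proof of the lower bounds in Proposition \ref{rates}]
Let $p$ be an integer with $1\le p\le\max\{1,L/2\}$. Put $\delta^2=c_0p/L$, where $c_0=\min\{1/100,1/(8C_0)\}$. Partition the agents into classes $\mathcal C_1,\dots,\mathcal C_p$, where all but the first have size $\lfloor n/(2p)\rfloor$. Then $|\mathcal C_1|\ge n/2$, and $|\mathcal C_k\setminus i|\ge n/(4p)$ for all $k$ and all $i\in\mathcal C_1$.

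Let $\alpha_1,\dots,\alpha_p$ be vectors of fair signs on $\mathcal C_1$, and for $k\ge2$ let $\beta_k$ be a vector of fair signs on $\mathcal C_k$. All signs are independent and all other entries are zero. Set
\[\Delta=\delta\Big(\alpha_1\alpha_1'+\sum_{k=2}^p(\alpha_k\beta_k'+\beta_k\alpha_k')\Big).\]
Its entries lie in $\{0,\pm\delta\}$, and $M$ has rank at most $2p$.

Write $\beta_1=\alpha_1$ and fix $i\in\mathcal C_1$. Lemma \ref{red} applies with $t=1/2$, $\theta=(\alpha_{ki})_{k\le p}$, $\omega_j=\beta_{kj}$ for $j\in\mathcal C_k\setminus i$, and $\zeta$ the remaining signs. Given $\theta$, $\Phi$ and the earlier $\omega_l$, the sign $\omega_j$ has mean $\pm\delta E[x_j\mid\theta,\Phi,(\omega_l)_{l<j}]$. The expected square of this mean is at most $\delta^2v_{ij}(1/2)$.

A sign with mean $z$ has Kullback--Leibler divergence at most $z^2$ nats from a fair sign, and the law of $\Phi$ does not depend on $\theta$. The chain rule therefore gives $I(\theta;\Phi,\omega)\le\delta^2\bar v_i(1/2)$ nats. The coordinates of $\theta$ are independent, and $\zeta$ is independent of $(\theta,\Phi,\omega)$. By Pinsker's inequality and Lemma \ref{red}(i),
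\[\sum_kE\big(E[\theta_k\mid Y]^2\big)\le2\delta^2\bar v_i(1/2).\]
Since $\Delta_{ij}=\delta\theta_k\omega_j$ for $j\in\mathcal C_k\setminus i$, and the same bound holds when we also condition on $\omega$, every estimator satisfies
\[
\sum_{i\in\mathcal C_1}\sum_{j\ne i}E(\hat\Delta_{ij}-\Delta_{ij})^2
\ge\frac{\delta^2n}{4p}\Big(\frac{np}2-2\delta^2C_0nL\Big)\ge\frac{\delta^2n^2}{16}.
\]
The risk for $M$ is thus at least $c_0p/(64L)$.

For $\mathcal M_r$, take $p=\max\{1,\lfloor\min(r,L)/2\rfloor\}$. For $\mathcal E_R$, take $p=\max\{1,\lfloor\min(\sqrt{RL},L)/2\rfloor\}$. In the second case $\|\Delta\|_{nuc}\le\sqrt{2p}\,\delta n\le\sqrt{2c_0R}\,n$. Since $R\ge2$,
\[\sqrt{ER(M)}\le\frac{1+\sqrt{2c_0R}}{1-\sqrt{c_0}}\le\sqrt R,\]
so the prior is supported on $\mathcal E_R$.
\end{proof}

The exact constant requires a smooth prior. Fix $\tau\in(0,1/4]$ and put $p=r-1$. Draw $\omega_1,\dots,\omega_n\in\mathbb R^p$ independently from the density $\nu(\omega)\propto(1-\|\omega\|^2)_+^4$, and write $E\omega\omega'=\sigma^2I$. Set $\Delta_{ij}=\delta\omega_i'\omega_j$, so that $M\in\mathcal M_r$. The scale $\delta$ is log-uniform on $[d^{-1/4},\tau]$ and is revealed to the researcher. The fifth lemma bounds the Fisher information
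\[J_i(\delta)=E\big[\|\nabla_{\omega_i}\ln P(Y\mid\omega,\delta)\|^2\ \big|\ \delta\big].\]
Averaging over the strength of side information to control posterior covariances is an idea of Montanari (2008).

\begin{lemma}\label{fish}
$E[J_i(\delta)/\delta^2]\le(1+C\tau+o(1))\,p\sigma^2\,\bar v_i(1-\tau)$.
\end{lemma}

\begin{proof}
Condition on $\delta$ and $\theta=\omega_i$, and put $\bar\rho=\delta\|\theta\|$. Apply Lemma \ref{red} with $t=1-\tau$. By part (i), the information in $Y$ is at most that in $\Phi$. The likelihood of $\Phi$ is affine in each $\rho_j$, and its score for $\theta$ is $\delta\sum_ju_j$, where
\[u_j=\frac{\xi_j\omega_j}{1+\rho_j\xi_j}.\]
Let $\mathcal I(\delta)=\sum_jE\xi_j^2$. This is a smooth function of $\delta$, and $\mathcal I(\delta)\le\bar v_i(1-\tau)$ for $\delta\le\tau$. Given $\Phi$ and the other positions, $\omega_j$ has density $(1+\rho_j\xi_j)\nu$. Therefore
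\begin{equation}\label{diag}
\sum_jE\|u_j\|^2\le\frac{p\sigma^2}{1-\delta}\,\mathcal I(\delta).
\end{equation}

For $j\ne l$, let $E_*$ condition on $\Phi$ and all positions except $\omega_j$ and $\omega_l$. Let $\alpha,\beta$ be the means of $x_j,x_l$ under $E_*$, and let $\kappa=\kappa_{jl}$ be their covariance. Put
\[z_j=1+\rho_j\alpha,\qquad z_l=1+\rho_l\beta,\qquad z=z_jz_l+\rho_j\rho_l\kappa.\]
All three lie in $[1/2,2]$. By Lemma \ref{red}(ii), $(\omega_j,\omega_l)$ has density $z$ relative to $\nu\otimes\nu$ under $E_*$. Bayes' rule gives
\begin{equation}\label{bayes}
\xi_j=\alpha+\frac{\rho_l\kappa}{z_l},\qquad1+\rho_j\xi_j=\frac z{z_l},\qquad
\Gamma_{jl}=\frac{\kappa(1-\rho_j^2)(1-\rho_l^2)}{z^2},
\end{equation}
where $\Gamma$ is the covariance matrix of $x$ given $\Phi$ and all positions.

Define $\psi(y)=\int\omega(1+y\delta\theta'\omega)^{-1}\nu(\omega)\,d\omega$ for $|y|\le1$. Then $\psi(0)=0$ and $\psi$ is $C\bar\rho$-Lipschitz. We have
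\[(\alpha z_l+\rho_l\kappa)(\beta z_j+\rho_j\kappa)=(\alpha\beta+\kappa)z-\kappa,\qquad
\Big|\frac1z-\frac1{z_jz_l}\Big|\le C\bar\rho^2|\kappa|.\]
Since $\nu$ has mean zero, these imply
\[
E_*[u_j'u_l]=-\kappa\int\frac{\omega_j'\omega_l}z\,d(\nu\otimes\nu)\le-\kappa\,\psi(\alpha)'\psi(\beta)+C\bar\rho^2\kappa^2.
\]
Next let $\chi_j=\psi(\xi_j)(1+\rho_j\xi_j)/(1-\rho_j^2)$, so that $\|\chi_j\|\le C\delta|\xi_j|$. By \eqref{bayes},
\[
E_*[\Gamma_{jl}\chi_j'\chi_l]=\kappa\int\psi(\xi_j)'\psi(\xi_l)\frac z{z_jz_l}\,d(\nu\otimes\nu)\ge\kappa\,\psi(\alpha)'\psi(\beta)-C\bar\rho^2\kappa^2,
\]
and the reverse inequality holds with $+C\bar\rho^2\kappa^2$. Because $\Gamma$ is positive semidefinite with diagonal at most one, $-\sum_{j\ne l}\Gamma_{jl}\chi_j'\chi_l\le\sum_j\|\chi_j\|^2$. Combining these facts,
\begin{equation}\label{cross}
\sum_{j\ne l}Eu_j'u_l\le C\delta^2\mathcal I(\delta)+C\bar\rho^2\sum_{j\ne l}E\kappa_{jl}^2.
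\end{equation}

To bound the last sum, keep each $\omega_l$, $l\ne i$, with probability $y$ and otherwise redraw it from $\nu$. By Lemma \ref{red}(ii), this produces the model with scale $y\delta$. Revealing the set $S$ of kept positions adds information, so
\[\mathcal I(y\delta)\le\sum_jE\big(E[x_j\mid\Phi,S,\omega_{S\setminus j}]^2\big),\]
with equality at $y=1$. Compare left derivatives at $y=1$, using \eqref{russo} and then \eqref{bayes}:
\[
\delta\mathcal I'(\delta)\ge\sum_{j\ne l}E(\xi_j-E_*x_j)^2\ge\tfrac12\sigma^2\bar\rho^2\sum_{j\ne l}E\kappa_{jl}^2.
\]
With \eqref{diag} and \eqref{cross}, this gives
\[E\Big\|\sum_ju_j\Big\|^2\le(1+C\tau)p\sigma^2\mathcal I(\delta)+C\delta\mathcal I'(\delta).\]
The log-uniform average of $\delta\mathcal I'(\delta)$ is at most $\bar v_i(1-\tau)/\ln(\tau d^{1/4})$. Averaging over $\theta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition \ref{sharp}]
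We use the van Trees argument (see Gill and Levit 1995). We may assume $|\hat\Delta_{ij}|\le1$. Condition on $\delta$ and take $A$ from Lemma \ref{net}(ii). Let $\Omega$ and $\mathsf S$ have rows $\omega_i'$ and $s_i'$, $i\in A$, where $s_i=\nabla_{\omega_i}\ln[\nu(\omega_i)P(Y\mid\omega,\delta)]$. For $i\ne j$, integration by parts gives
\[E[(\hat\Delta_{ij}-\Delta_{ij})(s_i'\omega_j+\omega_i's_j)]=2\delta p\sigma^2.\]
By Cauchy--Schwarz,
\begin{equation}\label{vt}
\sum_{i\ne j}E(\hat\Delta_{ij}-\Delta_{ij})^2\ge\frac{\big(2|A|(|A|-1)p\sigma^2\big)^2}{\delta^{-2}E\|\mathsf S\Omega'+\Omega\mathsf S'\|_F^2}.
\end{equation}
We bound the denominator using
\[\|\mathsf S\Omega'+\Omega\mathsf S'\|_F^2\le2\|\Omega'\Omega\|\,\|\mathsf S\|_F^2+2\|\mathsf S'\Omega\|_F^2.\]

By Hoeffding's inequality, $\|\Omega'\Omega\|\le(1+\tau)n\sigma^2$ outside an event whose probability is exponentially small in $n$. That event contributes $o(1)$, since the prior score has a finite fourth moment and each likelihood score is $O(n)$. Also $E\|s_i\|^2=J_i(\delta)+O(1)$.

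The prior scores contribute $O(n^2)$ to $E\|\mathsf S'\Omega\|_F^2$. The likelihood part of an entry of $\mathsf S'\Omega$ is the conditional expectation, given $(Y,\omega)$, of the same expression for the likelihood of $G$. Given $\omega$, that expression is a sum of at most $n^2$ independent, centered and bounded terms. Hence $E\|\mathsf S'\Omega\|_F^2=O(n^2)$.

Since $\delta^{-2}\le\sqrt d$, Lemmas \ref{net} and \ref{fish} show that the average over $\delta$ of the denominator in \eqref{vt} is at most $2(1+C\tau+o(1))p\sigma^4n^2d$. By Jensen's inequality, the Bayes risk per pair for $\Delta$ is at least $2p/((1+C\tau+o(1))d)$. Divide by four and let $\tau\to0$. The result follows because $p/(2d)=(r-1)/(K\log_2K)$.
\end{proof}

\subsection{Upper Bounds}

We return to the notation of Appendix \ref{algo}. Let $\{i,j\}$ be a uniformly random pair, so that the risk is $\frac14E(\hat\Delta_{ij}-\Delta_{ij})^2$. The procedure treats agents symmetrically. Therefore $(B,S,B',\{i,j\})$ is uniform over disjoint sets of the given sizes, and it is independent of $G$. The last lemma says that the regression step costs little once the features are good.

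\begin{lemma}\label{reg}
We have
\[E(\hat\Delta_{ij}-\Delta_{ij})^2\le\frac2{a(a-1)}E\min_{P\in\mathcal P}\|(I-P)\Delta_{AA}\|_F^2+\eta,\]
where $\eta=8k^2/N$ in the basic version and $\eta=o(1/d)$ in the refined version.
\end{lemma}

\begin{proof}
The family $\mathcal P$ depends only on $B$, $S$ and links with an endpoint in $B\cup S$. Let $P$ attain the minimum. By symmetry of $\Delta$,
\[\|\Delta_{AA}-P\Delta_{AA}P\|_F^2\le2\|(I-P)\Delta_{AA}\|_F^2.\]
In the basic version put $F=P\Delta_{AA}P$. In the refined version let $F\in\mathcal F$ come from the net point in $\mathcal L_P$ nearest to $P\Delta_{AA}P$. By Pythagoras, and because clipping only helps, this adds at most $a^2/b^2$ to the squared distance from $\Delta_{AA}$.

Condition on $(G,B,S,U)$, so that $e=\{i,j\}$ is uniform over the $N$ pairs in $U$. In the basic version, let $y$ be the vector of signs on these pairs, $\varepsilon=y-Qy$, and $c_e=1-Q_{ee}$. Then $y_e-\hat\Delta_e=(1-c_e^2)y_e+c_e\varepsilon_e$. By Cauchy--Schwarz, its square is at most $1-c_e^2+\varepsilon_e^2\le2Q_{ee}+\varepsilon_e^2$. Since $\operatorname{tr}Q\le4k^2$,
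\[\sum_e(X_e-\hat\Delta_e)^2\le\sum_e(X_e-F_e)^2+8k^2.\]
In the refined version the same inequality holds, for each ordering of the pairs, with $8\ln|\mathcal F|=O(\ln b)$ in place of $8k^2$. This is the regret bound for exponential weights (Cesa-Bianchi and Lugosi 2006, Section 3.3), since squared loss on $[-1,1]$ is $1/8$-exp-concave. Here $N\asymp d^{4/3}$, so $\ln b/N=o(1/d)$.

Divide by $N$ and take expectations. Given the design and $e$, the sign $X_e$ has mean $\Delta_e$ and is independent of $(\hat\Delta_e,F_e)$. We may therefore replace $X_e$ with $\Delta_e$ on both sides. Finally, $e$ is uniform over the pairs in $A$ given $(G,B,S)$, so $E(F_e-\Delta_e)^2\le E\|F-\Delta_{AA}\|_F^2/(a(a-1))$.
\end{proof}

In both proofs below, $\Xi=X_{AB}-\Delta_{AB}$. Given $(B,S)$, its entries are independent, centered and bounded, with variances at most one.

\begin{proof}[Proof of the upper bounds in Proposition \ref{rates}]
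Take $k=r+1$ for $\mathcal M_r$ and $k=\lceil\sqrt{RL}\rceil$ for $\mathcal E_R$. If $k>b/2$, the claimed rate is bounded below by a constant and $\hat\Delta=0$ suffices. Otherwise $b\asymp L$ and $a\ge3n/4$, and we use the basic version, which runs in polynomial time.

Let $\Pi$ project on eigenvectors of $\Delta$ for the $k$ eigenvalues of largest magnitude, and put $\Gamma=(I-\Pi)\Delta$. Following Frieze et al.\ (2004), compare $\Delta_{A\cdot}\Pi$ with $\tilde\Delta=\frac nbX_{AB}\Pi_{B\cdot}$. The matrix $\frac nb\Delta_{\cdot B}\Pi_{B\cdot}$ has mean $\Delta\Pi$ and total variance at most $\frac nb\sum_l\|\Delta_{\cdot l}\|^2\|\Pi_{l\cdot}\|^2\le n^2k/b$. Since $E\|\Pi_{B\cdot}\|_F^2=bk/n$, the noise $\frac nb\Xi\Pi_{B\cdot}$ adds at most $n^2k/b$. Thus
\[E\|\tilde\Delta-\Delta_{A\cdot}\Pi\|_F^2\le2n^2k/b.\]
Weyl's inequality gives $\|(I-P)X_{AB}\|\le\|\Xi\|+\|\Gamma_{\cdot B}\|_F/\sqrt k$. We have $E[\|\Xi\|^2\mid B]\le Cn$ (Vershynin 2018, Theorem 4.4.5). The columns of $\Gamma$ have squared norm at most $n$, so separating equal and distinct indices gives
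\[E\|\Gamma_{\cdot B}\|_F^2\|\Pi_{B\cdot}\|_F^2\le bk+(b/n)^2k\|\Gamma\|_F^2.\]
Hence $E\|(I-P)\tilde\Delta\|_F^2\le C(n^2k/b+\|\Gamma\|_F^2)$. By the triangle inequality and Lemma \ref{reg}, the risk is at most $C(k/L+\|\Gamma\|_F^2/n^2)$.

On $\mathcal M_r$, $\Gamma=0$. On $\mathcal E_R$, $\|\Delta\|_{nuc}\le3\sqrt R\,n$, so $\|\Gamma\|_F^2\le\|\Delta\|_{nuc}^2/k\le9Rn^2/k$. Both bounds follow.
\end{proof}

\begin{proof}[Proof of the upper bound in Proposition \ref{sharp}]
Use the refined version. Then $b\sim d$, $b=o(q)$, $q=o(n)$ and $a\sim n$.

\emph{The noise.} Let $\Pi$ project $\mathbb R^A$ on the span of $\one$, $\hat\mu_A$ and the columns of $M_{A\cdot}$. It has rank at most $r+2$ and is independent of $\Xi$ given $(B,S)$. Let $\Sigma$ be diagonal with entries $1-\|\Delta_{Al}\|^2/a$, $l\in B$, which is the conditional mean of $\Xi'\Xi/a$. Apply Bernstein's inequality to $\|\Xi u\|^2$ and Hoeffding's inequality to $w'\Xi u$, for unit vectors $u$ and $w$ with $\Pi w=w$. A union bound over $1/4$-nets, which have size $\exp(o(n))$, shows that
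\begin{equation}\label{good}
\|\Xi'\Xi/a-\Sigma\|\le\epsilon,\qquad\|\Pi\Xi\|^2\le\epsilon a
\end{equation}
outside an event of probability exponentially small in $n$. That event contributes $o(1/d)$ in Lemma \ref{reg}. The pointwise bounds below are on \eqref{good}.

\emph{A good candidate.} The matrix $\check\Delta-\Delta_{AB}$ has rank at most $2(r+1)$ and norm at most $2\|\Xi\|$, so its squared Frobenius norm is at most $16(r+1)a$. The map $z\mapsto(1-z^2)_+$ is $2$-Lipschitz. Hence at most $64(r+1)/\epsilon^2$ of the diagonal entries in Step 2 differ from those of $\Sigma$ by more than $\epsilon$, and some candidate has $\|\tilde\Sigma-\Sigma\|\le\epsilon$. Take its $V$ and $P$. Since
\[X_{AB}'X_{AB}=X_{AB}'\Pi X_{AB}+\Xi'\Xi-\Xi'\Pi\Xi,\]
the matrix that defines $V$ is within $3\epsilon$ of $X_{AB}'\Pi X_{AB}/a$, which has rank at most $r+2$. It follows that $\|\Pi X_{AB}(I-V)\|^2\le6\epsilon a$. Because $\Delta_{AB}=\Pi X_{AB}-\Pi\Xi$,
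\begin{equation}\label{V}
\|\Delta_{AB}(I-V)\|\le4\sqrt{\epsilon n}.
\end{equation}

\emph{Removing one dimension.} Let $P_0$ project $\mathbb R^n$ on the span of $\one$ and $\hat\mu$. Write
\[(I-P_0)\Delta=2(I-P_0)M=\Theta+\Gamma,\]
where $\Theta$ is the best approximation of rank at most $r-1$. The columns $\theta_l$ of $\Theta$ are orthogonal projections of those of $(I-P_0)\Delta$, so $\|\theta_l\|^2\le n$. Their restrictions to $A$ lie in the range of $\Pi$. We claim that
\begin{equation}\label{deg}
E\|\Gamma\|_F^2\le8n^2/q.
\end{equation}
This is trivial if $M=0$. Otherwise let $\mu=M\one/n$, with average entry $\bar\mu>0$. Each $\hat\mu_l$ averages $q$ nonpositively correlated terms with variance at most $\mu_l$, and its squared bias is $m_{ll}^2/n^2\le\mu_l/n$. So $E\|\hat\mu-\mu\|^2\le2n\bar\mu/q$. Projecting $\mu$ out of the columns of $M$ leaves rank at most $r-1$, and $\|(I-P_0)\mu\|\le\|\hat\mu-\mu\|$. Hence
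\[\|\Gamma\|_F\le2\|\hat\mu-\mu\|\,\|M\|_F/\|\mu\|.\]
Now $\|M\|_F^2\le n^2\bar\mu$ and $\|\mu\|^2\ge n\bar\mu^2$ give \eqref{deg}.

\emph{The remaining dimensions.} For $l\in A$, choose $c\in\mathbb R^B$ to minimize $\|\rho\|^2+n\|c\|^2$, where $\rho=\theta_l-\Theta_{\cdot B}c$. Since $\theta_l\theta_l'\preceq nI$, the minimum is
\[
n\theta_l'(nI+\Theta_{\cdot B}\Theta_{\cdot B}')^{-1}\theta_l\le n\ell_l,\qquad
\ell_l:=\theta_l'\Big(\sum_{m\in B\cup l}\theta_m\theta_m'\Big)^{+}\theta_l,
\]
where $+$ denotes the pseudoinverse. Modulo the range of $P$, the vector $\Delta_{Al}$ equals
\[(\rho_A-\Xi Vc)+\Delta_{AB}(I-V)c+(\Gamma_{Al}-\Gamma_{AB}c).\]
Since $\Pi\rho_A=\rho_A$, \eqref{good} gives
\[\|\rho_A-\Xi Vc\|^2\le\|\rho\|^2+2\sqrt{\epsilon n}\,\|\rho\|\|c\|+(1+\epsilon)n\|c\|^2\le(1+2\sqrt\epsilon)n\ell_l.\]
Using \eqref{V} and $\|c\|^2\le\ell_l$, we obtain
\[
\|(I-P)\Delta_{Al}\|\le\Big((1+5\sqrt\epsilon)\sqrt n+\|\Gamma_{\cdot,B\cup l}\|_F\Big)\sqrt{\ell_l}+\|\Gamma_{\cdot l}\|.
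\]

Let $l$ be uniform in $A$. The matrices $\Theta$ and $\Gamma$ depend only on $(G,S)$. Given these, $B\cup l$ is a uniform subset of $S^c$ of size $b+1$, and $l$ is uniform within it. The leverages of the vectors in this subset sum to at most $r-1$, so
\[E[\ell_l\mid G,S,B\cup l]\le(r-1)/(b+1).\]
By \eqref{deg}, $E\|\Gamma_{\cdot l}\|^2=o(n/b)$ and $E\|\Gamma_{\cdot,B\cup l}\|_F^2=o(n)$. Minkowski's inequality now gives
\[E\min_{P\in\mathcal P}\|(I-P)\Delta_{AA}\|_F^2\le\big((1+5\sqrt\epsilon)^2+o(1)\big)\frac{n^2(r-1)}d.\]
By Lemma \ref{reg}, the risk for $M$ is at most $((1+5\sqrt\epsilon)^2+o(1))(r-1)/(2d)$. Let $\epsilon\to0$.
\end{proof}

We finish with the consequence of Example \ref{weak} for the bound of AAL.

\begin{corollary}\label{cor}
Let $K$ be $\sqrt n$ rounded to an integer, and let $W$ have iid Bernoulli$(1/2)$ entries. Over matrices with entries in $[0.45,0.55]$ and $ER(M)\le2$, every estimator has worst-case mean squared error at least $c/\sqrt{K\log K}$ for large $n$, with $c>0$ universal. In particular, Proposition 1 of AAL fails for undirected networks.
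\end{corollary}

\begin{proof}
The prior used for $\mathcal E_2$ has $\delta\le1/10$, and its risk bound holds for every $W$. This gives the first claim. These matrices arise from the model of AAL with uniform link errors and a distinct fixed effect for each agent. Their Frobenius and nuclear norms are of order $n$, whether or not the diagonal is set to zero. With the recommended penalty, which is of order $n$, Proposition 1 of AAL asserts an average squared error of $O(1/K)$ with probability at least
\[1-n^2\exp(-K/128)-\exp(-\sqrt n/2)=1-o(1/K).\]
Clipping their estimator to $[0,1]$ would then give risk $O(1/K)$ uniformly over the support of the prior, a contradiction.
\end{proof}

\end{document}
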